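# Active Learning with Label Comparisons: A Short Proof by Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator who cannot pick the best of $k$ labels may still be able to pick the better of two. Yona, Moran, Elidan and Globerson showed that linear classifiers on the line can be actively learned to error $\varepsilon$ from $\tilde O(k\log\frac1\varepsilon)$ such comparisons, while simulating an ordinary active learner takes $\tilde\Omega(k^2\log\frac1\varepsilon)$. We give a short, self-contained proof of this theorem. For the upper bound, we bisect the sample and send each losing label to the one half in which it can still win. For the lower bound, we use targets on which a label query has only two possible answers. The proof needs no neighborhood graph, no sorting of labels and no reduction to binary learning, and its lower bound loses no logarithmic factor.

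## 1 Introduction

When the number of classes $k$ is large, asking for the best label of an example (an *argmax query*) is demanding. Asking which of two labels fits it better (a *label comparison*) is easier. A tournament of $k-1$ comparisons answers one argmax query, so any active learner can be run on comparisons at $k-1$ times its cost. The main theorem of Yona et al. [2022] says that, for linear classifiers on the line, a learner designed for comparisons saves almost this entire factor.

Their proof is built around the graph of labels that share a decision boundary. It learns this graph by sorting the labels, and bounds the mass of the classes that the sample misses. It then runs a binary active learner on each edge, combines the results by a voting rule, and proves that the vote is accurate. The lower bound counts the labelings of a fixed sample. This concerns the task of revealing all labels exactly, so a further step is needed to reach approximate learning.

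How much of this is necessary? We show that one observation replaces the graph and everything built on it. Suppose that label $w$ wins at the median of the sample. Two lines cross at most once, so any other label can beat $w$ on at most one side of the median. One more comparison tells us which side. The two halves of the sample therefore *divide* the other $k-1$ labels between them, and a whole level of the recursion costs no more than two tournaments.

The lower bound is equally direct. We hide $k-1$ thresholds in disjoint intervals, so that an argmax query returns one bit. A volume estimate shows that $\Omega(k\log\frac1\varepsilon)$ bits are needed. This argument applies as it stands to randomized, approximate learners.

## 2 Related Work

To our knowledge, the original proof is the only one in the literature. Ours combines known ideas from several areas, and proves each in the form in which it is used.

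**Upper envelopes and matrix searching.** Recursing on the middle row is the classical way to find the row maxima of a monotone matrix [Aggarwal et al., 1987]. There the columns come in the right order, whereas the order of our labels is unknown. We handle this with the rule of the Li Chao tree, a folklore data structure for envelopes of lines [CP-Algorithms]: a line that loses at the midpoint is routed to one half by a comparison at an endpoint. Algorithm 1 is a batch form of that rule.

**Preference elicitation.** Dey and Misra [2016] recover $n$ single-crossing rankings of $k$ candidates with $O(k^2\log n)$ comparisons, using a binary search for each pair. We need only the top of each ranking, which costs $O(k\log n)$. Their lower bound, like ours, hides many independent thresholds.

**Learning from a pool.** It is standard to infer the labels of a whole sample and then generalize from them [e.g., Kane et al., 2017]. Our generalization step is the leave-one-out argument, as in Haussler et al. [1994].

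**Lower bounds for queries.** Comparing the number of answer sequences with the number of hypotheses needed to cover a class goes back at least to Kulkarni et al. [1993]. Yona et al. also count the leaves of a query tree, with $k$ children per node. Our trees have two.

## 3 Preliminaries

**Multi-class learning.** The class $\mathcal H^{k,2}_{\rm lin}$ consists of the score functions $f(\mathbf x)=W\mathbf x$ with $W\in\mathbb R^{k\times2}$. On inputs $(x,1)$, these are $k$ affine functions of $x\in\mathbb R$. Our upper bound holds for all distributions on $\mathbb R^2$, and our lower bound uses only inputs $(x,1)$. So the theorem holds whether the feature space is taken to be the line or the plane.

We break ties in favor of the smaller index. Say that $i$ *beats* $j$ at $\mathbf x$ if $f_i(\mathbf x)>f_j(\mathbf x)$, or if these scores are equal and $i<j$. The label $y(\mathbf x)$ is the one that beats all others. The error of a hypothesis $h:\mathbb R^2\to[k]$ under a distribution $\mathcal D$ is
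$$L(h)=\Pr_{\mathbf x\sim\mathcal D}[h(\mathbf x)\ne y(\mathbf x)].$$
As in Yona et al., $h$ need not be linear. Logarithms are to base 2.

**Supervision oracles.** An argmax query at $\mathbf x$ returns $y(\mathbf x)$. A comparison query $(\mathbf x,j,i)$ returns $\mathbf 1[f_j(\mathbf x)>f_i(\mathbf x)]$. Asked with $j>i$, it tells us which of the two labels beats the other. Hence a tournament finds the best label in a set $C$ with $|C|-1$ comparisons.

## 4 Active Learning

We work in the pool-based model of Yona et al.

**Definition 1 (Active learner).** An active learner receives a pool of unlabeled i.i.d. points from $\mathcal D$, whose size may be any function of $k$ and $\varepsilon$. It adaptively asks queries about these points, and outputs a hypothesis $h$. It *learns with $q$ queries* if, for every $\mathcal D$ and every target, it asks at most $q$ queries and achieves $L(h)\le\varepsilon$ with probability at least $7/8$.

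The benchmark is also theirs. To *simulate* an argmax learner is to replace each of its queries by a tournament on all $k$ labels. Thus $q$ argmax queries cost $(k-1)q$ comparisons.

**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon\le\frac12$. The class $\mathcal H^{k,2}_{\rm lin}$ can be learned with*
$$O\!\left(k\log\tfrac k\varepsilon\right)=\tilde O\!\left(k\log\tfrac1\varepsilon\right)$$
*label comparisons. Every argmax learner for this class needs $\Omega(k\log\frac1\varepsilon)$ queries, so simulating it takes $\Omega(k^2\log\frac1\varepsilon)$ comparisons.*

The learner uses a single property of affine scores on a line:

> $(\ast)$ If $i$ beats $j$ at two points, then $i$ beats $j$ everywhere between them.

Indeed, $f_i-f_j$ is affine, so both $\{f_i-f_j>0\}$ and $\{f_i-f_j\ge0\}$ are intervals.

---

**Algorithm 1:** $\mathtt{Split}(P,C)$.

**Input:** a finite set $P\subset\mathbb R$ and a nonempty set $C$ of candidate labels.

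**Output:** a label for each point of $P$.

1. If $P$ is empty, stop. Otherwise let $a=\min P$, and let $b\in P$ be a median of $P$.
2. Run a tournament on $C$ at $b$, and label $b$ with the winner $w$.
3. Compare each $j\in C\setminus\{w\}$ with $w$ at $a$. Put $j$ in $C_-$ if it beats $w$, and in $C_+$ otherwise. Put $w$ in both sets.
4. Call $\mathtt{Split}(P\cap(-\infty,b),\,C_-)$ and $\mathtt{Split}(P\cap(b,\infty),\,C_+)$.

---

**Lemma 1.** *Let the scores be affine on $\mathbb R$. Suppose that $|P|<2^r$ for an integer $r\ge0$, and that $y(x)\in C$ for all $x\in P$. Then $\mathtt{Split}(P,C)$ labels $P$ correctly with at most $2(|C|-1)r$ comparisons.*

*Proof.* We use induction on $r$. If $P$ is empty, as it is when $r=0$, there is nothing to prove. Otherwise $w=y(b)$. Consider a candidate $j\ne w$, and note that it loses to $w$ at $b$.

- If $j\in C_+$, it also loses to $w$ at $a$. By $(\ast)$ it loses throughout $[a,b]$, so it labels no point of $P$ to the left of $b$.
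- If $j\in C_-$, it beats $w$ at $a$ but not at $b$. By $(\ast)$ it cannot beat $w$ to the right of $b$, so it labels no point there.

Thus each recursive call receives all the labels it needs, and fewer than $2^{r-1}$ points. Steps 2 and 3 cost $2(|C|-1)$ comparisons. Since
$$(|C_-|-1)+(|C_+|-1)=|C|-1,$$
the two calls together cost at most $2(|C|-1)(r-1)$. $\square$

*Proof of Theorem 1.*

**Upper bound.** Multiplying an input by a positive number changes no comparison. We may therefore assume that every input has second coordinate $-1$, $0$ or $1$. On each of these three lines, the scores are affine in the first coordinate.

Let $r=\lceil\log(24k/\varepsilon)\rceil$, and draw a pool $x_1,\dots,x_n$ with $n=2^r-1$. Run $\mathtt{Split}$ with $C=[k]$ on the pool points of each line. By Lemma 1, this labels the pool correctly with at most
$$6(k-1)\lceil\log(24k/\varepsilon)\rceil$$
comparisons. Let $h(x)$ be the label of the nearest pool point at or to the left of $x$ on the same line, or $1$ if there is none.

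Call the set of points with a given line and a given label a *cell*. There are at most $3k$ cells, and by $(\ast)$ each is an interval. So $h$ is correct at $x$ whenever the cell of $x$ contains a pool point at or to the left of $x$. Hence, if $h$ errs on a fresh point $x_0\sim\mathcal D$, then $x_0$ is strictly leftmost among those of $x_0,\dots,x_n$ that lie in its cell. At most $3k$ of these $n+1$ i.i.d. points are strictly leftmost in their cells. By symmetry,
$$\mathbb E[L(h)]\le\frac{3k}{n+1}\le\frac\varepsilon8 .$$
Markov's inequality gives $L(h)\le\varepsilon$ with probability at least $7/8$.

**Lower bound.** Let $m=k-1$, and let $\mathcal D$ be uniform on $[0,m]$. Draw $t$ uniformly from $(0,1)^m$, put $\theta_i=i-1+t_i$, and take the target
$$f_j(x)=\sum_{i<j}(x-\theta_i),\qquad j\in[k].\tag{1}$$
We have $f_{j+1}(x)-f_j(x)=x-\theta_j$, and the thresholds $\theta_j$ increase. So on the block $[i-1,i]$, the label is $i$ up to $\theta_i$ and $i+1$ after it.

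Consider a learner that uses $q$ argmax queries. Fix its pool and its random choices, which are independent of $t$. Every query now has at most two possible answers, so the learner has at most $2^q$ possible outputs.

For one such output $h$, let $s_i$ be the measure of the part of block $i$ on which $h$ predicts $i$. The part of this block with true label $i$ has measure $t_i$. So $h$ errs on a part of measure at least $|s_i-t_i|$, and summing over the blocks gives
$$L(h)\ge\|s-t\|_1/m.$$
Thus $h$ succeeds only if $t$ lies in the $\ell_1$ ball of radius $\varepsilon m$ around $s$. This ball has volume $(2\varepsilon m)^m/m!\le(2e\varepsilon)^m$. Summing over the outputs, and averaging over the pool and the random choices, we obtain
$$\tfrac78\le2^q(2e\varepsilon)^m.$$
Since $\frac87\cdot2e<7$, it follows that
$$q\ge(k-1)\log\frac1{7\varepsilon}.$$
This is $\Omega(k\log\frac1\varepsilon)$ for all $\varepsilon\le\frac18$. Appendix A covers the constant range $\frac18<\varepsilon\le\frac12$. Multiplying by $k-1$ gives the cost of simulation. $\square$

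*Remark (strength of the bounds).* With logarithms written out, Yona et al. obtain $O(k\log\frac k\varepsilon)$ comparisons and $\Omega(\frac k{\log k}\log\frac k\varepsilon)$ argmax queries. Our upper bound is the same. Up to constants, our lower bound is never smaller, and it is larger by a factor of $\log k$ when $\varepsilon\le1/k$.

*Remark (degenerate targets).* The proof allows atoms, ties, and labels that never win. Such labels are an obstacle to reading the neighborhood graph from a sorted order. For example, the scores $-x,\,-1,\,x$ are ranked $1,2,3$ at every $x<-1$, yet the only decision boundary lies between labels $1$ and $3$. Algorithm 1 needs no special treatment for them.

## 5 Conclusions

The advantage of label comparisons on the line has a simple source. A simulated argmax learner pays for all $k$ labels at every point it queries. Bisection pays for them only twice per level, because a label that loses at a median survives on only one side of it.

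The upper bound on the line uses nothing beyond $(\ast)$, so it holds for any family of rankings in which each pair of labels changes order at most once. It would be interesting to find a similar way of dividing the labels in higher dimensions, under suitable assumptions on the distribution.

## References

A. Aggarwal, M. M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

CP-Algorithms. Convex hull trick and Li Chao tree. Online exposition, cp-algorithms.com.

P. Dey and N. Misra. Preference elicitation for single crossing domain. In *IJCAI*, 2016. arXiv:1604.05194.

D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017. arXiv:1704.03564.

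S. R. Kulkarni, S. K. Mitter and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11:23–35, 1993.

G. Yona, S. Moran, G. Elidan and A. Globerson. Active learning with label comparisons. In *UAI*, 2022. arXiv:2204.04670.

## A The lower bound for constant error

For $\frac18<\varepsilon\le\frac12$, it suffices to show that $q=\Omega(k)$. Fix any target of the form (1). It gives distinct labels to the $k$ points $0,1,\dots,k-1$, with no ties for the top score. Let $\mathcal D$ be uniform on these points, and rename the labels by a uniformly random permutation.

Given the learner's view, the labels of the unqueried points are a uniformly random arrangement of the unseen labels. In expectation, the learner predicts at most one of them correctly. So the expected number of correctly labeled points is at most $q+1$, while Definition 1 requires it to be at least $\frac78\cdot\frac k2$.

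Also $q\ge1$, since without queries the label of a point mass cannot be guessed with probability $7/8$ for every target. Hence $2q\ge q+1\ge7k/16$. $\square$
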